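# The Cost of a Gaussian Likelihood in Bounded-Moment Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how many samples are needed to learn a linear Bayesian network with $4m$-th bounded-moment errors from the sample mean and covariance. The question covers the Bayesian algorithm of Hwang, Lee, Oh and Park (2023), its frequentist competitors, and every posterior built on a Gaussian likelihood. Existing guarantees for $p$ nodes require order $p^{2/m}$ samples. We prove that order $p^{1/(2m-1)}$ is necessary and sufficient, with no logarithmic gap. The dependence on the error probability and the identifiability gap is also sharp. Below the threshold, every such procedure has worst-case error tending to one, although robust procedures need only order $\log p$ samples. A posterior that is uniformly consistent for Gaussian errors then concentrates on a wrong graph in some model. The lower bound rests on an exact identity: one outlier of suitable random size changes the law of the sample covariance matrix just as a larger error variance does. The cost comes from the ordering, since order $p^{2/(4m-1)}$ samples suffice when the ordering is known.

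## 1 Introduction

A linear Bayesian network (BN) is identifiable from its covariance matrix when its error variances are equal (Peters and Bühlmann, 2014), and more generally under the backward selection condition (Ghoshal and Honorio, 2018). Many learning algorithms therefore take the sample covariance matrix as their only input. Examples are the LISTEN algorithm of Ghoshal and Honorio (2018), the top-down algorithm of Chen et al. (2019), and the regression-based algorithm of Park et al. (2021).

Hwang et al. (2023) add a Bayesian algorithm to this list. Their stated sample complexity is $d_M^2\log p$ for sub-Gaussian errors and $d_M^2p^{2/m}$ for errors with $4m$ moments, where $d_M$ is the maximum degree of the moralized graph. The same factor $p^{2/m}$ appears in the frequentist guarantees, yet their simulations with Student errors are plotted against $n/\log p$. This raises the question of how far a better prior or a better analysis could reduce the polynomial factor.

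The objective of this study is to answer that question. Let $\tau$ be the backward selection gap, and suppose that the minimum edge signal is at least $\tau$. Among all procedures based on the sample mean and covariance, the sample size needed for error probability $\delta$ is

$$
n\asymp\frac{\log(p/\delta)}{\tau^2}+\left(\frac{p}{\delta\,\tau^{2m}}\right)^{1/(2m-1)}. \tag{1}
$$

Thus $p^2$ improves to $p$ with four moments, and $p$ improves to $p^{1/3}$ with eight. No prior can do better. The lower bound holds even for graphs of degree one with a known skeleton, known edge weights, and i.i.d. errors from a known law.

Section 2 gives the model and reviews earlier work. Section 3 describes an algorithm that attains (1). Section 4 states the results and illustrates them, including an exact limit for Student errors. Section 5 compares them with existing results, and Section 6 discusses what remains open. The proofs are in the appendices.

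## 2 Background

### 2.1 Linear Bayesian Networks

Let $G=(V,E)$ be a directed acyclic graph on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$ and $\mathrm{An}(j)$ for the parents and ancestors of $j$. A linear BN is a random vector satisfying

$$
X=BX+\epsilon,
$$

where $B_{j,k}=\beta_{k,j}$ is nonzero exactly when $k\to j$. The errors $\epsilon_j$ are independent, with mean zero and variances $\sigma_j^2>0$. Put

$$
\xi_j=\epsilon_j/\sigma_j,\qquad L=\mathrm{diag}(\sigma_j^{-1})(I_p-B),\qquad A=L^{-1}.
$$

Then $X=A\xi$, and $X$ has covariance matrix $\Sigma=AA^\top$.

A nonempty set $T\subseteq V$ is *ancestral* if it contains the parents of all its nodes. A node is *terminal* in $T$ if it has no child in $T$. For ancestral $T$, we have $\Omega^T:=(\Sigma_{T,T})^{-1}=L_{T,T}^\top L_{T,T}$. In particular, if $j$ is terminal in $T$, then

$$
\Omega^T_{j,j}=1/\sigma_j^2,\qquad \Omega^T_{j,k}=-\beta_{k,j}/\sigma_j^2\quad(k\ne j). \tag{2}
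$$

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.2 Covariance-Based Approaches

Given i.i.d. observations $X^{1:n}=(X^{(i)})_{i=1}^n$, let

$$
\mathcal S=(\bar X,\widehat\Sigma),\qquad \bar X=\frac1n\sum_iX^{(i)},\qquad \widehat\Sigma=\frac1n\sum_iX^{(i)}X^{(i)\top}.
$$

**Definition 1.** A procedure $\widehat G$ is *covariance-based* if it is a possibly randomized function of $\mathcal S$.

The definition places no limit on computation, and it allows the centered covariance matrix. It includes the frequentist algorithms of Section 1 when their tuning parameters are fixed or computed from $\mathcal S$. It does not include sample splitting or cross-validation.

A Gaussian likelihood depends on the data only through $\mathcal S$. Hence every posterior formed from it is a function of $\mathcal S$, whatever the prior. This includes the BAGUS posterior of Gan et al. (2019), and hence the algorithm of Hwang et al. (2023), which applies BAGUS to submatrices of $\widehat\Sigma$.

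### 2.3 Earlier Lower Bounds

For Gaussian errors, Gao et al. (2022) and Daskalakis et al. (2025) prove lower bounds that are logarithmic in $p$. The first term of (1) is of this known type.

Under heavy tails, empirical means and covariances can deviate polynomially (Catoni, 2012; Avella-Medina et al., 2018; Ke et al., 2019). We borrow the use of rare large values from this literature. These results show that $\widehat\Sigma$ can be far from $\Sigma$, but they do not exclude recovering $G$ from it.

The closest statement about all covariance-based procedures that we know is due to Rathod et al. (2026). For a multi-environment model with multivariate $t_\nu$ noise, they give a penalty factor $1+3/(\nu-4)$. That factor does not change the dependence on the dimension.

## 3 Algorithm

This section describes the procedure used for the upper bound. For $T\subseteq V$ and $y\in\mathbb R^T$, let

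$$
\mathrm{LP}(T,y,\lambda)\in\arg\min\bigl\{\|w\|_1:\ \|\widehat\Sigma_{T,T}\,w-y\|_\infty\le\lambda\bigr\}.
$$

Ties are broken by a fixed rule, and the value is zero if the program is infeasible.

> **Algorithm 1**
>
> **Input:** $\widehat\Sigma$ and $\lambda_1,\lambda_2,\lambda_3>0$.
>
> Set $T=V$. For $r=p,p-1,\dots,2$:
>
> 1. For each $j\in T$, let $\widehat\omega_j$ be the $j$-th coordinate of $\mathrm{LP}(T,e_j,\lambda_1)$.
> 2. Set $\widehat\pi_r=\arg\min_{j\in T}\widehat\omega_j$, and remove $\widehat\pi_r$ from $T$.
> 3. Compute $\widehat b=\mathrm{LP}(T,\widehat\Sigma_{T,\widehat\pi_r},\lambda_2)$, and set $\widehat{\mathrm{Pa}}(\widehat\pi_r)=\{k\in T:|\widehat b_k|>\lambda_3\}$.
>
> **Output:** the graph $\widehat G$ with these parent sets. The remaining node $\widehat\pi_1$ has no parents.

The ingredients are standard. Steps 1 and 2 are the backward selection of Ghoshal and Honorio (2018), with the CLIME estimator of Cai et al. (2011) recomputed at each iteration, as in the simulations of Hwang et al. (2023). Step 3 is the Dantzig selector (Candès and Tao, 2007). The algorithm solves $O(p^2)$ linear programs.

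## 4 Theoretical Results

Fix a real number $m\ge1$ and constants $M\ge2$ and $K>\mathbb E|Z|^{4m}$, where $Z\sim N(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $(m,K,M)$ and may change between occurrences. Throughout, $n,p\ge2$, $0<\tau\le1/4$ and $0<\theta\le1/2$.

**Assumption 1 (Moment Assumption).** $\mathbb E|\xi_j|^{4m}\le K$ for all $j$.

**Assumption 2 (Dependency Assumption).** $\Sigma_{j,j}\le M$ for all $j$, and $\|\Omega^T\|_\infty\le M$ for all ancestral $T$.

**Assumption 3 (Minimum Gap Assumption).** If $j$ is terminal in an ancestral set $T$ and $\ell\in\mathrm{An}(j)$, then $\Omega^T_{\ell,\ell}-\Omega^T_{j,j}\ge\tau$.

**Assumption 4 (Minimum Signal Assumption).** $|\beta_{k,j}|/\sigma_j^2\ge\theta$ for every edge $k\to j$.

These follow from the assumptions of Hwang et al. (2023), imposed for every topological ordering as in Ghoshal and Honorio (2018). We read their gap as a difference of diagonal entries, which is how their proof uses it. Their bound on $\Omega^T\otimes\Omega^T$ controls $\Omega^T_{j,j}\sum_k|\Omega^T_{j,k}|$, which gives Assumption 2 because $\Omega^T_{j,j}\ge1/\Sigma_{j,j}$. Conversely, the models in our lower bounds consist of independent well-conditioned pairs, so they also satisfy the remaining norm bounds of that paper.

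Let $\mathcal M$ be the class of $p$-node linear BNs satisfying Assumptions 1–4. Define

$$
\mathcal R=\inf_{\widehat G}\ \sup_{\mathcal M}\ \Pr(\widehat G\ne G),\qquad \gamma=\min(\tau,\theta),\qquad \phi(t)=\frac{p}{n^{2m-1}t^{2m}}.
$$

The infimum is over covariance-based procedures, which may know all parameters of the class.

**Theorem 2 (Lower Bound).**

(a) We have
$$\mathcal R\ge c\,\min\bigl\{1,\ p\,e^{-2n\gamma^2}+\phi(\tau)\bigr\}.$$
If $\tau=\theta^2$, this remains true when the errors are i.i.d. with variance one and the procedure is given their law, the skeleton and the common edge weight.

(b) If $p\to\infty$ and $\phi(\tau)\to\infty$, then $\mathcal R\to1$.

**Theorem 3 (Upper Bound).** Let $\Lambda=M+M^2(2M\sqrt K+4m)$. Run Algorithm 1 with $\lambda_1=\tau/(12M)$, $\lambda_2=\theta/(12M\Lambda)$ and $\lambda_3=\theta/(2M)$. The following hold for every model in $\mathcal M$.

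(a) The probability that $\widehat\pi$ is not a topological ordering is at most $C\{pe^{-cn\tau^2}+\phi(\tau)\}$.

(b) Except with probability $C\{pe^{-cn\theta^2}+\phi(\theta)^2/n\}$, Step 3 returns the correct parent sets along all topological orderings simultaneously.

Consequently,
$$
\mathcal R\le C\bigl\{pe^{-cn\gamma^2}+\phi(\tau)+\phi(\theta)^2/n\bigr\}.
$$

If $\theta\ge\tau n^{-1/(4m)}$, then $\phi(\theta)^2/n\le\phi(\tau)^2$. Since $\mathcal R\le1$, the last term can then be dropped, and the two theorems match up to the constants. Solving for $n$ gives the following.

**Corollary 4 (Sample Complexity).** There is $\delta_0=\delta_0(m,K,M)>0$ with the following property. Let $\tau\le\theta$ and $\delta\le\delta_0$, and let $n^*$ be the right side of (1). Then $\mathcal R\le\delta$ for all $n\ge Cn^*$, and $\mathcal R>\delta$ for all $n\le cn^*$.

For any fixed $\tau$ and $\theta$, the theorems also show that $\mathcal R\to0$ if and only if $n/p^{1/(2m-1)}\to\infty$. The next result describes Bayesian inference below this threshold.

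**Corollary 5 (Posterior Inconsistency).** Fix $\tau$ and $\theta$, and let $n\to\infty$ and $p/n^{2m-1}\to\infty$. Let $\Pi(\cdot\mid X^{1:n})$ be the posterior on graphs from a Gaussian likelihood and any prior, which may depend on $(n,p)$.

(a) There are models in $\mathcal M$ under which $\Pi(G\mid X^{1:n})\to0$ in probability.

(b) Suppose that $\mathbb E\,\Pi(G\mid X^{1:n})\to1$ uniformly over the Gaussian members of $\mathcal M$ with $d_M=1$. Then there are models in $\mathcal M$ under which $\max_{G'\ne G}\Pi(G'\mid X^{1:n})\to1$ in probability.

The theorems also locate the difficulty. Fix $\tau$ and $\theta$, and suppose that

$$
p^{2/(4m-1)}\ll n\ll p^{2/(4m-2)}.
$$

By Theorem 3(b), $\widehat\Sigma$ and any valid ordering determine $G$ with probability tending to one. By Theorem 2(b), no covariance-based procedure can therefore find a valid ordering in the worst case. This polynomial separation contrasts with the Gaussian equal-variance case, where knowing the ordering does not change the rate in $p$ (Gao et al., 2022).

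### 4.1 Illustration of the Threshold

Consider one edge $u\to v$ with weight $\beta\in(0,1)$ and standard Gaussian errors. Add $\pm\sqrt{\kappa\chi_n^2}$ to just one of the $n$ values of $\epsilon_u$, where $\kappa=\beta^2/(1-\beta^2)$. By Lemma 7 below, $n\widehat\Sigma$ is then exactly Wishart with scale matrix

$$
\frac1{1-\beta^2}\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}.
$$

This law is symmetric in $u$ and $v$. A procedure may notice that the covariance is anomalous, but it cannot tell the direction of the edge. The moment condition allows such an outlier with probability of order $(\kappa n)^{-2m}$ per entry. There are $np$ entries, which explains the term $\phi(\tau)$.

The least favorable error law above depends on $n$. For Algorithm 1, the same threshold appears with a fixed law. Let $\xi$ be a $t_\nu$ variable scaled to variance one, and define $c_\nu>0$ by $\Pr(\xi^2>x)\sim c_\nu x^{-\nu/2}$ as $x\to\infty$.

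**Proposition 6 (Student Chain).** Fix $\nu>4$ and $0<|\beta|\le1/2$. Let $X_1=\epsilon_1$ and $X_{j+1}=\beta X_j+\epsilon_{j+1}$, where the errors are i.i.d. copies of $\xi$. Run Algorithm 1 with $\lambda_1=\lambda_2=1/\log n$ and $\lambda_3=|\beta|/2$. If $n\to\infty$ and $p/n^{\nu/2-1}\to a\in(0,\infty)$, then

$$
\Pr(\widehat G=G)\longrightarrow\exp\bigl\{-a\,c_\nu\,(\beta^{-2}-1)^{\nu/2}\bigr\}.
$$

For $\nu=10$, the value used by Hwang et al. (2023), the threshold is $n\asymp p^{1/4}$. As $p$ goes from 25 to 200, the range of their simulations, $p^{1/4}$ grows by a factor of 1.68 and $\log p$ by a factor of 1.65. Experiments in that range can hardly separate the two scalings.

## 5 Comparison to Existing Approaches

The table compares sample sizes for fixed gap, signal and error probability.

| Result | Procedures | Sample size |
|---|---|---|
| Ghoshal and Honorio (2018) | LISTEN | $d_M^4\,p^{2/m}$ suffices |
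| Park et al. (2021) | $\ell_1$-regularized regression | $d_M^2\,p^{2/m}$ suffices |
| Hwang et al. (2023) | Backward selection with BAGUS | $d_M^2\,p^{2/m}$ suffices |
| Theorem 3 | Algorithm 1 | $p^{1/(2m-1)}$ suffices |
| Theorem 2 | All covariance-based procedures | $p^{1/(2m-1)}$ is necessary |
| Theorem 3(b) | Step 3 with a known ordering | $p^{2/(4m-1)}$ suffices |

The exponent $2/m$ comes from the entrywise moment bound of Ravikumar et al. (2011), and sharper general tools exist. The Fuk–Nagaev inequality with a union bound, as in Chen et al. (2013), leads to $2/(2m-1)$. The maximal inequality of Chernozhukov et al. (2015) leads to $1/(2m-1)$ up to logarithmic factors. Theorem 3 removes the logarithms and gives the smaller exponent for parents. It does so by using the independence of the errors to separate their sample variances from their cross-products. The factor $d_M$ is absent because the bound on $\|\Omega^T\|_\infty$ is used directly, as in Cai et al. (2011). The main contribution is Theorem 2.

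The polynomial cost is caused by reducing the data to $\mathcal S$. With four moments, robust covariance estimators have entrywise error $C\sqrt{\log(p/\delta)/n}$ (Avella-Medina et al., 2018; Ke et al., 2019). If Algorithm 1 is given such an estimator, the argument of Appendix B applies with $\Sigma$ in place of $\widetilde\Sigma$. Then $C\gamma^{-2}\log(p/\delta)$ samples suffice on the same class.

Chaudhuri et al. (2025) show that a Gaussian working likelihood gives posterior selection consistency for a fixed equal-variance model with arbitrary finite-variance errors. Corollary 5 limits any uniform high-dimensional extension of that result.

## 6 Summary

This study shows that the factor $p^{2/m}$ for bounded-moment linear BNs can be improved to $p^{1/(2m-1)}$, and no further, by procedures based on the sample mean and covariance. A Bayesian method can pass this threshold only by using more of the data, for instance through a scale-mixture likelihood such as that of Grzegorczyk (2026).

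The results concern exact recovery in the worst case. We do not determine the risk for very weak edges, $\theta<\tau n^{-1/(4m)}$, or whether the exponent $2/(4m-1)$ is optimal for a known ordering.

## Appendix A. Proofs of Theorem 2 and Corollary 5

For an $n\times p$ matrix $Y$, write $\mathcal S(Y)=(n^{-1}Y^\top\mathbf 1,\ n^{-1}Y^\top Y)$. Let $R$ denote a symmetric random variable with $R^2\sim\chi_n^2$.

The first lemma builds on the classical fact that a noncentral Wishart law depends on the mean matrix only through its Gram matrix (Anderson, 1946). All lemmas are proved in Appendix D.

**Lemma 7 (Outliers Imitate Variance).** Let $\kappa>0$ and $1\le k\le n/2$. Fix distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$. Let $\mathbf Z$ be an $n\times p$ standard Gaussian matrix, let $R_a$ be copies of $R$, and let $W_a\sim N(0,I_n)$, all independent. Put

$$
Y=\mathbf Z+\sqrt\kappa\sum_{a=1}^kR_ae_{i_a}e_{j_a}^\top,\qquad Y'=\mathbf Z+\sqrt\kappa\sum_{a=1}^kW_ae_{j_a}^\top .
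$$

The Kullback–Leibler divergence between the laws of $\mathcal S(Y)$ and $\mathcal S(Y')$ is at most $6\kappa k^2$ in either direction. If $k=1$, then $Y^\top Y$ and $Y'^\top Y'$ have the same law.

The entries of $Y'$ are independent centered Gaussians, with variance $1+\kappa$ in the chosen columns and one elsewhere. For a fixed matrix $A$, the statistic $\mathcal S(YA^\top)$ is a function of $\mathcal S(Y)$. The bound therefore also holds for $YA^\top$ and $Y'A^\top$.

**Lemma 8 (Testing).**

(a) For any event $\mathcal A$, we have $P(\mathcal A)\log\{1/Q(\mathcal A)\}\le\mathrm{KL}(P\|Q)+\log2$.

(b) If $\mathrm{KL}(Q\|P_0)\le D$ and $\mathrm{KL}(Q\|P_1)\le D$, then every test between $P_0$ and $P_1$ has average error at least $e^{-2D}/8$.

**The error law.** Let $\zeta=Z+\sqrt\kappa\,JR$, where $Z\sim N(0,1)$, $J\sim\mathrm{Bern}(\eta)$ and $R$ are independent. We call an entry with $J=1$ an *outlier*. The variable $\zeta$ is centered and has variance $\rho=1+\kappa\eta n\ge1$. Let $F_{\kappa,\eta}$ be the law of $\zeta/\sqrt\rho$.

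By Jensen's inequality, $\mathbb E|R|^{4m}\le n^{2m}\mathbb E|Z|^{4m}$. Minkowski's inequality then gives

$$
\|\zeta\|_{L^{4m}}\le\|Z\|_{L^{4m}}\bigl[1+\{\eta(\kappa n)^{2m}\}^{1/(4m)}\bigr].
$$

Since $K>\mathbb E|Z|^{4m}$, there is $c_0=c_0(m,K)>0$ such that $F_{\kappa,\eta}$ satisfies Assumption 1 whenever

$$
\eta\,(\kappa n)^{2m}\le c_0. \tag{3}
$$

**The graphs.** Divide the nodes into $N=\lfloor p/2\rfloor\ge p/3$ pairs. A leftover node is isolated and has variance one. For a pair $(u,v)$ and $|t|\le1/4$, define $\Sigma_t$ by

$$
\Sigma_t^{-1}=\begin{pmatrix}1+t&-\theta\\-\theta&1\end{pmatrix}.
$$

This is the covariance matrix of $X_u=\epsilon_u$ and $X_v=\theta X_u+\epsilon_v$ when $\sigma_u^2=1/(1+t-\theta^2)$ and $\sigma_v^2=1$. Changing $t$ thus changes only the variance of $\epsilon_u$. We use four types of pairs.

- A *forward* pair is the model just described, with $t=\tau$.
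- A *mirrored* pair is a forward pair with $u$ and $v$ exchanged.
- An *empty* pair has the error variances of a forward pair and no edge.
- A *decoy* is Gaussian, with edge $v\to u$ and covariance $\Sigma_{-\tau}$. By (2), it has $\sigma_u^2=1/(1-\tau)$ and $\beta_{v,u}=\theta/(1-\tau)$.

Every edge has gap $\tau$ and signal $\theta$. All variances are at most 2, and $\|\Omega^T\|_\infty\le7/4$ for all ancestral $T$. Hence any union of independent pairs of these types satisfies Assumptions 2–4.

**Step 1: the Gaussian term.** Take Gaussian errors and put $\kappa_0=\tau/(1-\theta^2)\le4\tau/3$. Multiplying the source variance of a forward or mirrored pair by $1+\kappa_0$ gives the same covariance $\Sigma_0$. The divergence of $N(0,\Sigma_0)^{\otimes n}$ from the sample law of either type is therefore

$$
\frac n2\{\kappa_0-\log(1+\kappa_0)\}\le\frac{n\kappa_0^2}{4}\le n\tau^2.
$$

The divergence of an empty pair from a forward pair is $n\theta^2\sigma_u^2/2\le n\theta^2$.

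If $\tau\le\theta$, make each pair forward or mirrored by independent fair coins. Otherwise, make each pair forward or empty. By Lemma 8(b), the Bayes error for each pair is at least $e^{-2n\gamma^2}/8$. The posterior factorizes over pairs, so the Bayes success probabilities multiply. Hence

$$
1-\mathcal R\le\bigl(1-e^{-2n\gamma^2}/8\bigr)^N\le\exp\bigl(-pe^{-2n\gamma^2}/24\bigr). \tag{4}
$$

In particular, $\mathcal R\ge c\min\{1,pe^{-2n\gamma^2}\}$.

**Step 2: the polynomial term.** Make each pair forward or mirrored by independent fair coins. Give every $\xi_j$ the law $F_{\kappa_0,\eta}$, where

$$
\eta=\min\{c_0(\kappa_0n)^{-2m},\ 1/(np)\}.
$$

By (3), these models belong to $\mathcal M$.

Let $\mathcal E_{i,a}$ be the event that the only outlier in the sample occurs in observation $i$ at the source of pair $a$. These $nN$ events are disjoint. Each has probability $\eta(1-\eta)^{np-1}\ge\eta/e$ under every choice of orientations, so each is independent of the orientations.

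Condition on $\mathcal E_{i,a}$ and on the orientations of the other pairs. For either orientation of pair $a$, the data matrix has the form $\rho^{-1/2}YA^\top$, with $Y$ as in Lemma 7 and $k=1$. Replacing $Y$ by $Y'$ produces i.i.d. Gaussian rows in which pair $a$ has covariance $\Sigma_0/\rho$. This Gaussian law is the same for both orientations.

Lemmas 7 and 8(b) now apply with $D=6\kappa_0\le2$. Any covariance-based procedure gets pair $a$ wrong with conditional probability at least $e^{-4}/8$. Summing over the events gives

$$
\mathcal R\ge nN\eta\,e^{-5}/8\ge c\min\{1,\phi(\tau)\}.
$$

Together with Step 1, this proves the inequality in (a). If $\tau=\theta^2$, all error variances equal one. Each of the two steps then uses a single error law, a single skeleton and the weight $\theta$. This proves the rest of (a).

**Step 3: error tending to one.** By (4), part (b) holds along any subsequence on which $n$ is bounded. We may therefore assume that $n\to\infty$. Choose $\mu\to\infty$ so slowly that

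$$
\mu=o(\phi(\tau)),\qquad \mu^2=o(\min\{n,\log p\}).
$$

Put $q=\lfloor N/2\rfloor$ and

$$
\eta=\frac{\mu}{n(N-q)},\qquad \kappa_1=\frac{2\tau}{1-\tau-\theta^2}\le4\tau,\qquad \kappa=\frac{\kappa_1}{1-\eta n(1+\kappa_1)}.
$$

Since $\eta n\to0$, eventually $0<\kappa\le8\tau\le2$, and $\rho=1+\kappa\eta n\to1$. The choice of $\kappa$ gives

$$
\frac{1+\kappa}{\rho}=1+\kappa_1=\frac{1+\tau-\theta^2}{1-\tau-\theta^2}. \tag{5}
$$

Also $\eta(\kappa n)^{2m}\le C\mu/\phi(\tau)\to0$, so (3) eventually holds.

For a set $H$ of pairs, define two models with the same graph $G_H$.

- In $P_H$, the pairs in $H$ are decoys and the others are forward. The standardized source errors of the forward pairs have law $F_{\kappa,\eta}$. All other errors are Gaussian.
- The model $Q_H$ is obtained from $P_H$ by setting every $J$ to zero. It is Gaussian, and its forward source variances are divided by $\rho$.

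Dividing those variances by $\rho\ge1$ only increases the gap. Since $\rho\to1$, both models eventually belong to $\mathcal M$.

Draw $H$ uniformly among the sets of $q$ pairs, and sample from $P_H$. The number $k$ of outliers is binomial with mean $\mu$. Let $\mathcal E$ be the event that $1\le k\le2\mu$ and no two outliers share a row or a column. Chebyshev's inequality and a union bound give

$$
\Pr(\mathcal E^c)\le\frac1\mu+\frac{\mu^2}{n}+\frac{\mu^2}{N-q}\to0.
$$

On $\mathcal E$, let $H'$ consist of $H$ and the $k$ pairs that contain an outlier.

Let $\mathbb P$ be the joint law, given $\mathcal E$, of $H$, the outlier positions, $\mathcal S$ and $\widehat G$. Define $\mathbb Q$ in the same way, except that $\mathcal S$ is computed from a fresh sample from $Q_{H'}$. By (5), replacing $Y$ by $Y'$ gives each pair with an outlier the Gaussian law with covariance $\Sigma_{-\tau}$, which is the law of a decoy. The replacement thus produces exactly a sample from $Q_{H'}$. Eventually $2\mu\le n/2$, so Lemma 7 and the chain rule give

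$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le6\kappa(2\mu)^2\le48\mu^2. \tag{6}
$$

Under $\mathbb Q$, the graph $\widehat G$ is conditionally independent of $H$ given $H'$. By symmetry, $H$ is conditionally uniform over the $\binom{q+k}{k}\ge q+1$ subsets of $H'$ of size $q$. Hence $\mathbb Q(\widehat G=G_H)\le1/(q+1)$. Lemma 8(a) yields

$$
\mathbb P(\widehat G=G_H)\le\frac{48\mu^2+\log2}{\log(q+1)}\to0,
$$

uniformly over covariance-based procedures. This proves (b). ∎

**Proof of Corollary 5.** A draw from the posterior is a covariance-based procedure with success probability $\mathbb E\,\Pi(G\mid X^{1:n})$. Part (a) thus follows from Theorem 2(b).

For (b), choose positive $\delta_n\to0$ that bound $\mathbb E\{1-\Pi(G\mid X^{1:n})\}$ over the Gaussian models in the hypothesis. These include all the models $Q_{H'}$. In Step 3, require also that $\mu^2=o(\log(1/\delta_n))$.

Let $\mathcal A$ be the event that $G_{H'}$ has posterior probability below $1-\sqrt{\delta_n}$. Markov's inequality gives $\mathbb Q(\mathcal A)\le\sqrt{\delta_n}$. By (6) and Lemma 8(a), $\mathbb P(\mathcal A)\to0$. On $\mathcal E$ we have $G_{H'}\ne G_H$. So, with probability tending to one on average over $H$, a wrong graph has posterior probability at least $1-\sqrt{\delta_n}$. For each $n$, choose an $H$ that attains at least this average. ∎

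## Appendix B. Proof of Theorem 3

Define

$$
s_j=\frac1n\sum_{i=1}^n\bigl(\xi_j^{(i)}\bigr)^2,\qquad \widetilde\Sigma=A\,\mathrm{diag}(s_1,\dots,s_p)\,A^\top .
$$

Thus $\widetilde\Sigma$ is the covariance matrix of a linear BN with the true weights and error variances $s_j\sigma_j^2$. We compare $\widehat\Sigma$ with $\Sigma$ for the ordering, and with $\widetilde\Sigma$ for the parents.

**Lemma 9.** Under Assumptions 2 and 4, for all $j$ and $k$,

$$
M^{-1}\le\sigma_j^2\le M,\qquad 1+\sum_\ell|\beta_{\ell,j}|\le M^2,\qquad \sum_\ell|L_{j,\ell}|\le M^{3/2},
$$

$$
\sum_\ell L_{\ell,k}^2\le M,\qquad \sum_\ell|L_{\ell,k}|\le M^{3/2}/\theta .
$$

**Lemma 10 (Error Bounds for the Sample Covariance Matrix).** Suppose that Assumption 1 holds and $\max_j\Sigma_{j,j}\le M$. For every $t>0$:

(a) $\Pr(\|\widetilde\Sigma-\Sigma\|_{\max}>t)\le2pe^{-cnt^2}+C\phi(t)$.

(b) $\Pr(\|\widehat\Sigma-\widetilde\Sigma\|_{\max}>t)\le2p^2e^{-cnt^2}+C\phi(t)^2/n$.

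(c) $\Pr(\min_js_j\le1-t)\le pe^{-nt^2/(2K)}$.

**Lemma 11.** Consider a model in $\mathcal M$, and suppose that $n\theta^2\ge1$. With probability at least $1-pe^{-cn}-Cpn^{-4m}$, we have $\|(\widetilde\Sigma_{T,T})^{-1}\|_\infty\le\Lambda$ for all ancestral $T$.

**Lemma 12.** Let $\Psi$ be invertible. Suppose that $\|\widehat\Sigma_{T,T}w^*-y\|_\infty\le\lambda$ and $\|\widehat\Sigma_{T,T}-\Psi\|_{\max}\|w^*\|_1\le\lambda$. Then

$$
\|\mathrm{LP}(T,y,\lambda)-w^*\|_\infty\le4\lambda\|\Psi^{-1}\|_\infty .
$$

**Ordering.** Suppose that $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda_1/M$ and that the current set $T$ is ancestral. Apply Lemma 12 with $\Psi=\Sigma_{T,T}$, $y=e_j$ and $w^*=\Omega^Te_j$. It gives

$$
|\widehat\omega_j-\Omega^T_{j,j}|\le4M\lambda_1=\tau/3\qquad\text{for all } j\in T.
$$

Every nonterminal node $\ell$ is an ancestor of some terminal node $j$ of $T$. Assumption 3 then gives $\widehat\omega_\ell-\widehat\omega_j\ge\tau/3$. So Step 2 removes a terminal node, and the remaining set is ancestral. By induction, $\widehat\pi$ is a topological ordering.

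By Lemma 10(a) and (b), the assumed bound fails with probability at most

$$
4p^2e^{-cn\tau^2}+C\phi(\tau)+C\phi(\tau)^2/n.
$$

Probabilities are at most one, and $\min(1,x^2)\le x$ for $x\ge0$. This gives (a).

**Parents.** The bound in (b) is trivial for large $C$ if $n\theta^2<1$. Otherwise, suppose that the conclusion of Lemma 11 holds and that $\|\widehat\Sigma-\widetilde\Sigma\|_{\max}\le\lambda_2/M^2$.

Let $T$ be the set of predecessors of $j$ in any topological ordering, and put $b^*=(\beta_{k,j})_{k\in T}$. Since $\widetilde\Sigma$ belongs to a linear BN with the true weights, $\widetilde\Sigma_{T,T}b^*=\widetilde\Sigma_{T,j}$. Lemma 9 therefore gives

$$
\|\widehat\Sigma_{T,T}b^*-\widehat\Sigma_{T,j}\|_\infty\le(1+\|b^*\|_1)\,\|\widehat\Sigma-\widetilde\Sigma\|_{\max}\le\lambda_2 .
$$

Lemma 12 with $\Psi=\widetilde\Sigma_{T,T}$ yields $\|\widehat b-b^*\|_\infty\le4\Lambda\lambda_2=\theta/(3M)$. Every nonzero coordinate of $b^*$ has modulus at least $\theta\sigma_j^2\ge\theta/M$. Thresholding at $\lambda_3$ thus recovers $\mathrm{Pa}(j)$.

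The two assumed events do not depend on the ordering. Their total failure probability is at most

$$
2p^2e^{-cn\theta^2}+C\phi(\theta)^2/n+pe^{-cn}+Cpn^{-4m}.
$$

Here $pn^{-4m}\le\phi(\theta)^2/n$. Treating the exponential terms as before gives (b). ∎

## Appendix C. Proof of Proposition 6

Choose $m$ with $\max(4,\nu-1)<4m<\nu$. Assumption 1 holds for some $K$, and $\Sigma_{j,j}\le4/3$. Fix a small $\varepsilon\in(0,1/2)$. Since $p^2\asymp n^{\nu-2}$, Lemma 10(b) and (c) show that, with probability tending to one,

$$
\|\widehat\Sigma-\widetilde\Sigma\|_{\max}\le\lambda_1/5\qquad\text{and}\qquad\min_js_j\ge1-\varepsilon .
$$

We work on this event.

For $T=\{1,\dots,r\}$, the matrix $(\widetilde\Sigma_{T,T})^{-1}$ is tridiagonal. Its absolute row sums are at most $2(1+|\beta|)^2<5$, and its diagonal entries are

$$
\frac1{s_j}+\frac{\beta^2}{s_{j+1}}\quad(j<r),\qquad \frac1{s_r}\quad(j=r). \tag{7}
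$$

By Lemma 12 with $\Psi=\widetilde\Sigma_{T,T}$, Step 1 estimates (7) within $20/\log n$. Step 3 estimates the weights along the true ordering with the same accuracy. It remains to decide whether that ordering is found.

We use the following consequence of Theorem 1.9 in Nagaev (1979). Let $Y_i$ be i.i.d. and centered, with a finite moment of some order above two and a regularly varying right tail of index below $-2$. Then $\Pr(\sum_{i\le n}Y_i>nx)\sim n\Pr(Y_1>nx)$ for each fixed $x>0$.

Taking $Y_1=\xi^2-1$ gives $p\Pr(s_1>1+x)\to a c_\nu x^{-\nu/2}$. The $s_j$ are independent, so

$$
\Pr\Bigl(\max_js_j\le1+x\Bigr)\to\exp(-ac_\nu x^{-\nu/2}). \tag{8}
$$

Moreover, except with probability $O(1/p)$, we have $s_p\le1+\varepsilon$ and no two consecutive $s_j$ exceed $1+\varepsilon$. We assume this as well. Put $x_0=\beta^2/(1-\beta^2)$, so that $1/(1+x_0)+\beta^2=1$.

Suppose that $\max_js_j\le1+x$ for a fixed $x\in(0,x_0)$. Each nonterminal entry in (7) is then at least

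$$
\min\left\{\frac1{1+x}+\frac{\beta^2}{1+\varepsilon},\ \frac1{1+\varepsilon}+\frac{\beta^2}{1+x}\right\}.
$$

For small $\varepsilon$, this exceeds $1/(1-\varepsilon)\ge1/s_r$ by a positive constant. Hence $\widehat G=G$ for large $n$.

Suppose instead that $s_j>1+x$ for some $j$ and a fixed $x>x_0$. For small $\varepsilon$, we have $j<p$ and

$$
\frac1{s_j}+\frac{\beta^2}{s_{j+1}}\le\frac1{1+x}+\frac{\beta^2}{1-\varepsilon}<\frac1{1+\varepsilon}\le\frac1{s_p}.
$$

For large $n$, the first iteration thus removes a node other than $p$. That node has a child in $G$ and none in $\widehat G$, so $\widehat G\ne G$.

Apply (8) and let $x\to x_0$ from both sides. ∎

## Appendix D. Proofs of Lemmas

### D.1 Proof of Lemma 7

Only the two marginal laws matter. We may therefore take $R_a=\varsigma_a\|W_a\|_2$, with independent fair signs $\varsigma_a$.

Apply the Gram–Schmidt procedure to $\mathbf 1,e_{i_1},\dots,e_{i_k}$ to get orthonormal vectors $f_0,\dots,f_k$. Apply it to $\mathbf 1,W_1,\dots,W_k$ to get $g_0,\dots,g_k$. Choose an orthogonal matrix $U$, measurably in $(W,\varsigma)$, with $Ug_0=f_0$ and $Ug_a=\varsigma_af_a$ for $a\ge1$. Then $U\mathbf 1=\mathbf 1$, so $\mathcal S(UY')=\mathcal S(Y')$.

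Let $x$ be a vector in either sequence, $h$ its Gram–Schmidt vector, and $P$ the projection onto the span of the preceding vectors. Since $0\le\langle x,h\rangle\le\|x\|_2$,

$$
\bigl\|x-\|x\|_2h\bigr\|_2^2=2\|x\|_2\bigl(\|x\|_2-\langle x,h\rangle\bigr)\le2\bigl(\|x\|_2^2-\langle x,h\rangle^2\bigr)=2\|Px\|_2^2 .
$$

For $x=e_{i_a}$, we have $\|Px\|_2^2=1/(n-a+1)\le2/n$. For $x=W_a$, we have $\mathbb E\|Px\|_2^2=a$. Now write

$$
\Delta_a:=R_ae_{i_a}-UW_a=\varsigma_a\|W_a\|_2\,(e_{i_a}-f_a)+U\bigl(\|W_a\|_2\,g_a-W_a\bigr).
$$

Since $\mathbb E\|W_a\|_2^2=n$, it follows that $\mathbb E\|\Delta_a\|_2^2\le8+4a$. Hence $\sum_a\mathbb E\|\Delta_a\|_2^2\le12k^2$.

Given $(W,\varsigma)$, both $Y$ and $UY'$ have independent Gaussian entries of variance one. Their means differ by $\sqrt\kappa\sum_a\Delta_ae_{j_a}^\top$. The conditional divergence in either direction is thus $\frac\kappa2\sum_a\|\Delta_a\|_2^2$. Joint convexity and data processing give the bound $6\kappa k^2$.

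For the last claim, choose $U$ instead so that $UW_1=R_1e_{i_1}$. Then $UY'$ has the law of $Y$, and $(UY')^\top UY'=Y'^\top Y'$. ∎

### D.2 Proof of Lemma 8

Put $x=P(\mathcal A)$ and $y=Q(\mathcal A)$. Data processing gives

$$
\mathrm{KL}(P\|Q)\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac1y-\log2,
$$

which is (a).

For (b), one of the two answers of the test has probability at least $1/2$ under $Q$. By (a), that answer has probability at least $e^{-2(D+\log2)}=e^{-2D}/4$ under the hypothesis for which it is wrong. That hypothesis has weight $1/2$ in the average error. ∎

### D.3 Proof of Lemma 9

We have $\sigma_j^2\le\Sigma_{j,j}\le M$ and $\sum_\ell L_{\ell,k}^2=\Omega^V_{k,k}\le M$. The latter also gives $\sigma_k^{-2}=L_{k,k}^2\le M$.

Apply (2) with $T=\mathrm{An}(j)\cup\{j\}$. It gives $1+\sum_\ell|\beta_{\ell,j}|\le M\sigma_j^2$, and hence $\sum_\ell|L_{j,\ell}|\le M\sigma_j$.

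Finally, every nonzero entry of $L$ has modulus at least $\theta/\sqrt M$. Indeed, $|\beta_{k,\ell}|/\sigma_\ell\ge\theta\sigma_\ell$ on edges, and $L_{k,k}\ge1/\sqrt M$. Therefore

$$
\sum_\ell|L_{\ell,k}|\le\frac{\sqrt M}{\theta}\sum_\ell L_{\ell,k}^2\le\frac{M^{3/2}}{\theta}. \qquad ∎
$$

### D.4 Proof of Lemma 10

We use two published inequalities. The first is the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8). If $Y_i$ are i.i.d. and centered, with $\mathbb E|Y_1|^r\le h$ and $r\ge2$, then

$$
\Pr\Bigl(\Bigl|\frac1n\sum_iY_i\Bigr|>t\Bigr)\le2e^{-c'nt^2}+C'n^{1-r}t^{-r}, \tag{9}
$$

where $c'$ and $C'$ depend only on $(r,h)$. The second is from Rio (2009, Theorem 2.1). For martingale differences $d_\ell$ and $r>2$,

$$
\Bigl\|\sum_\ell d_\ell\Bigr\|_{L^r}^2\le(r-1)\sum_\ell\|d_\ell\|_{L^r}^2. \tag{10}
$$

(a) Each row of $A$ has squared Euclidean norm at most $M$. By the Cauchy–Schwarz inequality, $\|\widetilde\Sigma-\Sigma\|_{\max}\le M\max_j|s_j-1|$. Apply (9) to $\xi_j^2-1$ with $r=2m$, and sum over $j$.

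(b) Each entry of $\widehat\Sigma-\widetilde\Sigma$ is an average of $n$ i.i.d. copies of

$$
Y=\sum_\ell\xi_\ell\sum_{k<\ell}(a_kb_\ell+a_\ell b_k)\,\xi_k,
$$

where $a$ and $b$ are two rows of $A$. Both the outer and the inner sums are sums of martingale differences, and $\xi_\ell$ is independent of its inner sum. Applying (10) twice gives

$$
\|Y\|_{L^{4m}}^2\le(4m-1)^2K^{1/m}\sum_{k<\ell}(a_kb_\ell+a_\ell b_k)^2\le2(4m-1)^2K^{1/m}M^2 .
$$

Apply (9) with $r=4m$ and sum over the $p^2$ entries. The result follows because $p^2n^{1-4m}t^{-4m}=\phi(t)^2/n$.

(c) We have $\mathbb E\xi_j^4\le K$. Hence $\mathbb Ee^{-x\xi_j^2}\le1-x+Kx^2/2\le e^{-x+Kx^2/2}$ for $x\ge0$. Use the Chernoff bound with $x=t/K$, and sum over $j$. ∎

### D.5 Proof of Lemma 11

Put $y_\ell=\min\{1,2|s_\ell-1|\}$. These variables are independent, and $\mathbb Ey_\ell^2\le4K/n$. By Lemma 10(c), all $s_\ell\ge1/2$ except with probability $pe^{-n/(8K)}$. In that case $|s_\ell^{-1}-1|\le y_\ell$.

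For ancestral $T$, we have $(\widetilde\Sigma_{T,T})^{-1}=L_{T,T}^\top\,\mathrm{diag}(s_\ell^{-1})_{\ell\in T}\,L_{T,T}$. Subtracting $\Omega^T$ and using Lemma 9 gives

$$
\|(\widetilde\Sigma_{T,T})^{-1}\|_\infty\le M+M^2\max_{k\in V}\sum_{\ell\in V}Y_{\ell,k},\qquad Y_{\ell,k}:=\frac{|L_{\ell,k}|\,y_\ell}{\sqrt M}.
$$

The right side does not depend on $T$.

For fixed $k$, the $Y_{\ell,k}$ are independent and lie in $[0,1]$. Lemma 9 and $n\theta^2\ge1$ give

$$
\sum_\ell\mathbb EY_{\ell,k}^2\le\frac{4K}n,\qquad \sum_\ell\mathbb EY_{\ell,k}\le\frac{2M\sqrt K}{\theta\sqrt n}\le2M\sqrt K .
$$

By Bennett's (1962) inequality, a sum of independent $[0,1]$-valued variables with total variance at most $v$ exceeds its mean by $x$ with probability at most $(ev/x)^x$. Taking $x=4m$ gives

$$
\Pr\Bigl(\sum_\ell Y_{\ell,k}>2M\sqrt K+4m\Bigr)\le\Bigl(\frac{eK}{mn}\Bigr)^{4m}.
$$

A union bound over $k$ completes the proof. ∎

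### D.6 Proof of Lemma 12

This is the argument of Cai et al. (2011). Let $\widehat w=\mathrm{LP}(T,y,\lambda)$. Since $w^*$ is feasible, $\|\widehat w\|_1\le\|w^*\|_1$. Hence

$$
\|\Psi(\widehat w-w^*)\|_\infty\le\|\widehat\Sigma_{T,T}(\widehat w-w^*)\|_\infty+2\|\widehat\Sigma_{T,T}-\Psi\|_{\max}\|w^*\|_1\le4\lambda .
$$

Multiplying by $\Psi^{-1}$ gives the claim. ∎
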